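\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\title{Convergence of the Push-Pull Primal-Dual Algorithm:\\
A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper revisits the push-pull primal-dual algorithm of Gong and Zhang for convex optimization with coupled constraints over directed, time-varying networks. Their main theorem asserts that the iterates always converge to a saddle point of the Lagrange function. That statement is false, already for a linear program in one variable, so it cannot be proved as it stands. We give a short, self-contained proof of an exact replacement: the iterates converge to a saddle point if and only if the constraint violation tends to zero. This happens, for example, when the global objective is strictly convex. The same proof shows that, after one term is added to the gradient, the full conclusion holds for all convex problems. Like the original analysis, ours uses Lipschitz gradients. We also show that the claimed complexity bound is false, and that it becomes true when the averaging weights are corrected.

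\medskip
\textbf{Keywords}: Distributed optimization, coupled constraints, push-pull method, saddle point, counterexample.
\end{abstract}

\section{Introduction}\label{sec:1}
A network of $m$ agents is to solve the convex problem
\begin{equation}\label{P}
\min_{x\in\X}\ f(x)=\sum_{i=1}^m f_i(x)
\qquad{\rm s.t.}\qquad h(x)=\sum_{i=1}^m h_i(x)\in\K,
\end{equation}
where $\X\subset\R^n$, $\K=\R^p_-\times\{0_q\}$, and agent $i$ alone holds $f_i$ and $h_i$. The communication links are directed and change over time.

Gong and Zhang \cite{GZ} proposed a push-pull primal-dual algorithm for \eqref{P}. Their Theorem~1 states that, under convexity and Slater's condition, all agents converge to a saddle point. However, take a single agent that minimizes $x$ subject to $x=0$. In the complex variable $w=x+\ii(1+\lambda)$, and away from the boundary of $\X$, the algorithm reads $w^{k+1}=(1+\ii\alpha_k)w^k$. Each step moves away from the only saddle point, $w=0$. We therefore determine exactly when the conclusion of that theorem holds, and prove the corrected statement by an elementary argument.

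\subsection{Related Work}
The centralized method goes back to Arrow, Hurwicz and Uzawa \cite{AHU}. Its rotation on bilinear problems is classical; see \cite{Mert} for a treatment with vanishing stepsizes. The known remedies include averaging \cite{NY}, stability conditions on the saddle set \cite{Gol}, and modification of the Lagrange function \cite{Mai}. Our sufficient condition for the unmodified algorithm is a stability condition of this kind. In continuous time, convergence has been studied through invariance principles \cite{CMC,HL}. The closest results to ours in that setting are those of \cite{Haus} on augmentation and the observability certificate of \cite{YLM}.

For directed networks, the push-pull method was developed in \cite{Pu,XK} and carried over to time-varying graphs in \cite{Saad}. Projected versions for minimization were analyzed in \cite{Liu,Akgun}. Both papers use squared distances weighted by an absolute probability sequence, and we use the same Lyapunov function. The idea of bounding consensus and tracking errors in a norm on sequences comes from \cite{Xu,NOS}.

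For coupled inequality constraints and doubly stochastic weights, Chang, Nedi\'c and Scaglione \cite{CNS} evaluate the primal gradient at a multiplier shifted by the tracked constraint value. Our additional term is a variant of their device, normalized by push-sum weights as in \cite{NOl}. Tracked violations are also used for augmentation in \cite{LS}.

\subsection{Main Contribution}
First, we disprove Theorems~1 and~2 of \cite{GZ}. Second, we give a necessary and sufficient condition for the convergence of their algorithm, and recover their complexity bound with corrected weights. Third, we obtain the full conclusion of their Theorem~1, with no strict convexity and no uniqueness of solutions or multipliers, for a modification that transmits one more scalar.

One argument covers both algorithms. The network errors are square summable, which gives a single descent inequality, and a limit point of the multipliers with least norm then yields a saddle point. We need no state transformation, convolution estimates, limiting differential equation or invariance principle. No lemma of \cite{GZ} is used. Apart from elementary facts, the only theorem we quote is the existence of Lagrange multipliers under Slater's condition.

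\subsection{Organization of This Paper}
Section~\ref{sec:2} fixes the assumptions and the algorithm. Section~\ref{sec:3} states and proves the corrected theorems, Section~\ref{sec:4} gives the counterexamples, and Section~\ref{sec:5} concludes. The lemmas on the network are proved in the appendices.

\section{Algorithm}\label{sec:2}
\subsection{Notations and Notion}
Norms are Euclidean, and $P_S$ is the projection onto a closed convex set $S$. A vector $\lambda\in\R^{p+q}$ is split as $(\lambda^I,\lambda^E)$ into its inequality and equality parts. A vector is \emph{stochastic} if its entries are nonnegative and sum to one, and $1_m$ is the vector of ones. The letter $C$ denotes positive constants that do not depend on the iteration.

At time $k$ the agents $V=\{1,\dots,m\}$ use nonnegative $m\times m$ matrices $A(k)$ and $B(k)$. The entries $a_{ij}(k)$ and $b_{ij}(k)$ are positive exactly when $(i,j)$ lies in the edge set $E(k)$. Assumptions~\ref{a1}--\ref{a5} below are those of \cite{GZ}.

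\begin{ass}[Connectivity]\label{a1}
For some integer $B_0\ge1$, the union of any $B_0$ consecutive sets $E(k)$ makes $V$ strongly connected.
\end{ass}
\begin{ass}[Weights]\label{a2}
The rows of $A(k)$ and the columns of $B(k)$ are stochastic. All diagonal entries are positive, and all positive entries are at least a fixed $\eta\in(0,1)$.
\end{ass}

Put $N=mB_0$ and $\delta=\eta^N$, and define stochastic vectors $v^k$ by
\begin{equation}\label{v}
v^0=\tfrac1m1_m,\qquad v^{k+1}=B(k)v^k.
\end{equation}
The following facts are standard (cf.\ \cite{NO,NOl}). Appendix~\ref{A1} contains a proof.

\begin{lem}\label{lem:w}
All entries of $A(k+N-1)\cdots A(k)$ and of $B(k+N-1)\cdots B(k)$ are at least $\delta$, and $v_i^k\ge\delta/m$. There are stochastic vectors $\phi^k$ (an absolute probability sequence) with $(\phi^k)^\top=(\phi^{k+1})^\top A(k)$ and $\phi_i^k\ge\delta$.
\end{lem}

\subsection{Saddle Point Problem}
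\begin{ass}[Convexity]\label{a3}
The set $\X$ is compact and convex. Each $f_i$ and each component of $h_i^I$ is convex and continuously differentiable on $\X$, and each $h_i^E$ is affine.
\end{ass}
\begin{ass}[Slater's Condition]\label{a4}
Some $\check x$ in the relative interior of $\X$ satisfies $h^I(\check x)<0$ and $h^E(\check x)=0$.
\end{ass}

Let $\K^\circ=\R^p_+\times\R^q$ and $\cL(x,\lambda)=f(x)+\lambda^\top h(x)$, and let $f^*$ be the optimal value of \eqref{P}. A \emph{saddle point} is a pair $(x^*,\lambda^*)\in\X\times\K^\circ$ such that
\[
\cL(x^*,\lambda)\le\cL(x^*,\lambda^*)\le\cL(x,\lambda^*)
\qquad\text{for all }(x,\lambda)\in\X\times\K^\circ .
\]
Under Assumptions~\ref{a3} and~\ref{a4} a saddle point exists, and at each one $x^*$ solves \eqref{P} and $\cL(x^*,\lambda^*)=f^*$ \cite[Theorems 28.2 and 28.3]{Roc}.

Fix $\check\lambda\in\K^\circ$, let $\gamma=\min_{j\le p}\{-h^j(\check x)\}$, and set
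\[
Q_I=\Big\{u\in\R^p_+:\ \gamma\|u\|\le f(\check x)-\min_{\X}\cL(\cdot,\check\lambda)\Big\},
\qquad Q=Q_I\times\R^q,\qquad Z=\X\times Q.
\]
(If $p=0$, then $Q=\R^q$.) As in \cite{NO2}, every saddle point lies in $Z$, because
\[
\min_\X\cL(\cdot,\check\lambda)\le f^*\le\cL(\check x,\lambda^*)\le f(\check x)-\gamma\|\lambda^{*I}\|.
\]
In particular $0\in Q$. For $\rho\ge0$ we also use the function
\[
\cL_\rho(x,\lambda)=\cL(x,\lambda)+\tfrac\rho2\dist(h(x),\K)^2 .
\]
The squared distance is $\sum_{j\le p}\max\{h^j(x),0\}^2+\|h^E(x)\|^2$. Hence $\cL_\rho$ is convex in $x$, with gradient $\nabla f(x)+\nabla h(x)\big(\lambda+\rho P_{\K^\circ}(h(x))\big)$.

\begin{lem}\label{lem:s}
Let $(x',\lambda')\in\X\times\K^\circ$. If $h(x')\in\K$ and $f(x')\le\min_\X\cL_\rho(\cdot,\lambda')$, then $(x',\lambda')$ is a saddle point of $\cL$.
\end{lem}
\begin{proof}
We have $f(x')\le\min_\X\cL_\rho(\cdot,\lambda')\le\cL_\rho(x',\lambda')=f(x')+\lambda'^\top h(x')\le f(x')$. So $\lambda'^\top h(x')=0$, which gives the left saddle inequality, and $x'$ minimizes $\cL_\rho(\cdot,\lambda')$. The convex function $\cL(\cdot,\lambda')$ has the same gradient at the feasible point $x'$, so $x'$ minimizes it too.
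\end{proof}

\subsection{Design of Distributed Algorithm}
Fix $\rho\ge0$. Agent $i$ evaluates the local gradient
\begin{equation}\label{d}
d_i^k=\nabla f_i(x_i^k)+\nabla h_i(x_i^k)\mu_i^k,
\qquad \mu_i^k=\lambda_i^k+\rho P_{\K^\circ}(y_i^k/v_i^k).
\end{equation}
Starting from $(x_i^0,\lambda_i^0)\in\X\times\K^\circ$, $y_i^0=h_i(x_i^0)$ and $z_i^0=d_i^0$, it iterates
\begin{equation}\label{alg}
\begin{aligned}
x_i^{k+1}&=P_\X\Big(\sum\nolimits_j a_{ij}(k)x_j^k-\alpha_kz_i^k\Big),\\
\lambda_i^{k+1}&=P_Q\Big(\sum\nolimits_j a_{ij}(k)\lambda_j^k+\alpha_ky_i^k\Big),\\
y_i^{k+1}&=\sum\nolimits_j b_{ij}(k)y_j^k+h_i(x_i^{k+1})-h_i(x_i^k),\\
z_i^{k+1}&=\sum\nolimits_j b_{ij}(k)z_j^k+d_i^{k+1}-d_i^k.
\end{aligned}
\end{equation}
\emph{For $\rho=0$ this is exactly Algorithm~1 of \cite{GZ}.} For $\rho>0$ the agents also run the scalar recursion \eqref{v}. They need not know $m$, since starting \eqref{v} from $1_m$ only rescales $\rho$.

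\begin{ass}[Stepsizes]\label{a5}
$\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{ass}
\begin{ass}[Smoothness]\label{a6}
The gradients $\nabla f_i$ and $\nabla h_i$ are Lipschitz on $\X$.
\end{ass}
\begin{rem}
Assumption~\ref{a6} is part of display (12) of \cite{GZ} and is used in the analysis there. It is presented as a consequence of Assumption~\ref{a3}, but $|x|^{3/2}$ on $[-1,1]$ shows that it is not, so we list it separately. Our counterexamples satisfy it.
\end{rem}

\section{Main Results}\label{sec:3}
The first theorem replaces Theorem~1 of \cite{GZ}.

\begin{thm}\label{thm:1}
Let Assumptions \ref{a1}--\ref{a6} hold and let $\rho\ge0$.
\begin{enumerate}[(1)]
\item The sequences $\{(x_i^k,\lambda_i^k)\}$, $i\in V$, converge to a common saddle point of $\cL$ if and only if
\begin{equation}\label{feas}
\lim_{k\to\infty}\dist(h(x_i^k),\K)=0\quad\text{for some }i\in V.
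\end{equation}
\item For $\rho=0$, condition \eqref{feas} holds if, for some saddle point $(x^*,\lambda^*)$, every minimizer of $\cL(\cdot,\lambda^*)$ over $\X$ is feasible for \eqref{P}. In particular, it holds if $f$ is strictly convex.
\item For $\rho>0$, condition \eqref{feas} always holds.
\end{enumerate}
\end{thm}

For the complexity bound, define the network averages and the effective stepsize by
\begin{equation}\label{bar}
(\bar x^k,\bar\lambda^k)=\sum_i\phi_i^k(x_i^k,\lambda_i^k),
\qquad \tau_k=\alpha_k\sum_i\phi_i^{k+1}v_i^k\in[\delta\alpha_k,\alpha_k].
\end{equation}

\begin{thm}\label{thm:2}
Let Assumptions \ref{a1}--\ref{a6} hold and let $\rho\ge0$. There is a constant $M$ such that, for all $0\le s\le t$,
\[
f(\tilde x_s^t)-f^*\le\frac{M}{\sum_{k=s}^t\alpha_k},
\qquad\text{where}\quad
\tilde x_s^t=\frac{\sum_{k=s}^t\tau_k\bar x^k}{\sum_{k=s}^t\tau_k}.
\]
\end{thm}

\begin{rem}
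For $\alpha_k=c(k+1)^{-1/2-\beta}$ with $0<\beta<1/2$, this gives $f(\tilde x_0^t)-f^*\le Ct^{\beta-1/2}$. Theorem~2 of \cite{GZ} is the same bound for $\rho=0$, with averaging weights $\alpha_k$ in place of $\tau_k$. The two averages agree when $\tau_k/\alpha_k$ is constant, for instance when every $B(k)$ is doubly stochastic.
\end{rem}

Neither correction can be omitted, as Section~\ref{sec:4} shows.

\begin{prop}\label{prop}
For $\rho=0$, there are instances satisfying Assumptions \ref{a1}--\ref{a6} in which
\begin{enumerate}[(1)]
\item neither $\{x_i^k\}$ nor $\{\lambda_i^k\}$ converges, and no limit point of the iterates is a saddle point;
\item $\liminf_{t\to\infty}f\big(\sum_{k\le t}\alpha_k\bar x^k/\sum_{k\le t}\alpha_k\big)>f^*$.
\end{enumerate}
Thus Theorems~1 and~2 of \cite{GZ} are both false.
\end{prop}

\subsection{Convergence Analysis}
Write
\begin{gather*}
\omega_i^k=(x_i^k,\lambda_i^k),\qquad
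\hat\omega_i^k=(\hat x_i^k,\hat\lambda_i^k)=\sum\nolimits_ja_{ij}(k)\omega_j^k,\qquad
\bar\omega^k=(\bar x^k,\bar\lambda^k),\\
\xi_i^k=(z_i^k,-y_i^k),\qquad
F(x,\lambda)=\big(\nabla_x\cL_\rho(x,\lambda),-h(x)\big).
\end{gather*}
Then $\omega_i^{k+1}=P_Z(\hat\omega_i^k-\alpha_k\xi_i^k)$ and $\bar\omega^k=\sum_i\phi_i^{k+1}\hat\omega_i^k$. For $k\ge1$ we have $\hat\omega_i^k\in Z$, and therefore
\begin{equation}\label{step}
\|\omega_i^{k+1}-\hat\omega_i^k\|\le\alpha_k\|\xi_i^k\|,
\qquad
\|\bar\omega^{k+1}-\bar\omega^k\|\le\alpha_k\max_i\|\xi_i^k\|.
\end{equation}

The equality multipliers are not yet known to be bounded, so we measure errors against a growing scale. Given a nondecreasing sequence $R_k\ge1$, we write $u^k\in R\ell^\nu$ if the sequence $\|u^k\|/R_k$ lies in $\ell^\nu$. This class is closed under sums and under the delay $u^k\mapsto u^{k-1}$.

\begin{lem}\label{lem:mix}
Let $\nu\in\{2,\infty\}$, and let $u_i^k$ and $g_i^k$, $i\in V$, be sequences of vectors.
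\begin{enumerate}[(1)]
\item If $u_i^k-\sum_ja_{ij}(k-1)u_j^{k-1}\in R\ell^\nu$ for all $i$, then $u_i^k-u_j^k\in R\ell^\nu$ for all $i,j$.
\item Let $u_i^0=g_i^0$ and $u_i^k=\sum_jb_{ij}(k-1)u_j^{k-1}+g_i^k-g_i^{k-1}$. If $g_i^k-g_i^{k-1}\in R\ell^\nu$ for all $i$, then $u_i^k-v_i^k\sum_jg_j^k\in R\ell^\nu$ for all $i$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:err}
Let $R_k=1+\max_{l\le k,\,i\in V}\|\omega_i^l\|$. Then $\xi_i^k\in R\ell^\infty$, and the sequences
\[
\omega_i^k-\bar\omega^k,\qquad\hat\omega_i^k-\bar\omega^k,\qquad\xi_i^k-v_i^kF(\bar\omega^k)
\]
belong to $R\ell^2$.
\end{lem}
These lemmas are proved in Appendices~\ref{A1} and~\ref{A2}.

\medskip
\textbf{Proof of Theorem \ref{thm:1}:} For $\omega=(x,\lambda)\in Z$, let
\[
D_k(\omega)=\sum_i\phi_i^k\|\omega_i^k-\omega\|^2,
\qquad
\Gamma_k(\omega)=\cL_\rho(\bar x^k,\lambda)-\cL_\rho(x,\bar\lambda^k).
\]
Since $\cL_\rho$ is convex in $x$ and affine in $\lambda$, we have $\langle F(\bar\omega^k),\bar\omega^k-\omega\rangle\ge\Gamma_k(\omega)$. At a saddle point $\omega^*=(x^*,\lambda^*)$,
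\begin{equation}\label{G}
\Gamma_k(\omega^*)\ge G_k:=\cL_\rho(\bar x^k,\lambda^*)-f^*\ge0.
\end{equation}

\textbf{Step 1: The descent inequality.} Fix $\omega\in Z$. The projection is nonexpansive and the squared norm is convex, so
\[
\|\omega_i^{k+1}-\omega\|^2\le\sum_ja_{ij}(k)\|\omega_j^k-\omega\|^2
-2\alpha_k\langle\xi_i^k,\hat\omega_i^k-\omega\rangle+\alpha_k^2\|\xi_i^k\|^2 .
\]
The inner product equals
\[
v_i^k\langle F(\bar\omega^k),\bar\omega^k-\omega\rangle
+\langle\xi_i^k-v_i^kF(\bar\omega^k),\bar\omega^k-\omega\rangle
+\langle\xi_i^k,\hat\omega_i^k-\bar\omega^k\rangle .
\]
By Lemma~\ref{lem:err}, the last two terms are $R_k^2$ times $\ell^2$ sequences, and the product of an $\ell^2$ sequence with $\alpha_k$ is summable. Summing over $i$ with weights $\phi_i^{k+1}$, we obtain
\begin{equation}\label{key}
D_{k+1}(\omega)\le D_k(\omega)-2\tau_k\Gamma_k(\omega)+e_kR_k^2,
\end{equation}
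where $e_k=e_k(\omega)\ge0$ is summable.

Take $\omega=\omega^*$ and $M_k=1+\max_{l\le k}D_l(\omega^*)$. Since $\phi_i^l\ge\delta$, we have $R_k^2\le CM_k$. Thus \eqref{G} and \eqref{key} give $M_{k+1}\le(1+Ce_k)M_k$, so $M_k$ and $R_k$ are bounded. It follows that $\xi_i^k$ is bounded and that the three errors in Lemma~\ref{lem:err} tend to zero. Summing \eqref{key} gives, for each $\omega\in Z$, a constant $C(\omega)>0$ with
\begin{equation}\label{sum}
\sum_{k=s}^t\tau_k\Gamma_k(\omega)\le C(\omega)\qquad\text{for all }s\le t.
\end{equation}

\textbf{Step 2: Proof of (1).} Condition \eqref{feas} is necessary because saddle points are feasible. Assume now that it holds. By Step~1, every limit point of $\{\bar x^k\}$ is feasible. Also $y_i^k-v_i^kh(\bar x^k)\to0$, so $P_{\K^\circ}(y_i^k)\to0$ for all $i$.

We have $P_{Q_I}(u)\le\max\{u,0\}$ coordinatewise, since lowering a coordinate that exceeded this bound would give a closer point of $Q_I$. Together with $\hat\lambda_i^k\in\K^\circ$, this shows that $\lambda_i^{k+1}-\hat\lambda_i^k-\alpha_kP_{\K^\circ}(y_i^k)\in\K$. Averaging with weights $\phi_i^{k+1}$ yields
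\begin{equation}\label{drift}
\varepsilon_s:=\sup_{k\ge s}\ \tau_k^{-1}\dist(\bar\lambda^{k+1}-\bar\lambda^k,\K)\longrightarrow0
\qquad(s\to\infty).
\end{equation}

The limit points of $\{\bar\lambda^k\}$ form a nonempty compact set. Let $\lambda^\dagger=\lim_j\bar\lambda^{s_j}$ be one of \emph{least norm}, and let $x^\dagger$ minimize $\cL_\rho(\cdot,\lambda^\dagger)$ over $\X$. Choose positive numbers $T_j\to\infty$ with $\varepsilon_{s_j}T_j\to0$, and let $t_j$ be the first index with $\sum_{k=s_j}^{t_j}\tau_k\ge T_j$. By \eqref{sum} at $\omega=(x^\dagger,0)$, some $k_j\in[s_j,t_j]$ satisfies
\begin{equation}\label{gap}
f(\bar x^{k_j})-\cL_\rho(x^\dagger,\bar\lambda^{k_j})\le\Gamma_{k_j}(x^\dagger,0)\le C/T_j .
\end{equation}
Pass to a subsequence along which $\bar\omega^{k_j}\to\omega'=(x',\lambda')\in Z$. The distance to the convex cone $\K$ is subadditive, so \eqref{drift} gives $\dist(\bar\lambda^{k_j}-\bar\lambda^{s_j},\K)\le\varepsilon_{s_j}T_j$. Hence $\lambda'-\lambda^\dagger\in\K$, that is,
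\[
0\le(\lambda')^I\le(\lambda^\dagger)^I,\qquad(\lambda')^E=(\lambda^\dagger)^E .
\]
Since $\lambda^\dagger$ has least norm, $\lambda'=\lambda^\dagger$. In the limit, \eqref{gap} becomes $f(x')\le\min_\X\cL_\rho(\cdot,\lambda')$. As $x'$ is feasible, Lemma~\ref{lem:s} shows that $\omega'$ is a saddle point.

Finally, \eqref{G} and \eqref{key} at $\omega'$ give
\[
\sup_{k\ge k_j}D_k(\omega')\le D_{k_j}(\omega')+\sum_{k\ge k_j}e_kR_k^2\longrightarrow0\qquad(j\to\infty).
\]
Since $\phi_i^k\ge\delta$, every sequence $\{\omega_i^k\}$ converges to $\omega'$.

\medskip
\textbf{Step 3: Proof of (2) and (3).} Let $\omega^*$ be the saddle point in (2), or any saddle point in (3). By \eqref{G} and \eqref{sum}, $\sum_k\alpha_kG_k<\infty$. By \eqref{step}, $|G_{k+1}-G_k|\le C\alpha_k$. It is well known that these two facts force $G_k\to0$ (cf.\ \cite{AIS}). Indeed,
\[
|G_{k+1}^2-G_k^2|\le C\alpha_k(2G_k+C\alpha_k)
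\]
is summable, so $G_k$ converges, and the limit is zero because $\sum_k\alpha_k=\infty$. Every limit point $x$ of $\{\bar x^k\}$ therefore satisfies
\[
\big(\cL(x,\lambda^*)-f^*\big)+\tfrac\rho2\dist(h(x),\K)^2=0 .
\]
Both terms are nonnegative, so both vanish. In case (2) the first term shows that $x$ is feasible, and in case (3) the second does. Since $x_i^k-\bar x^k\to0$, we obtain \eqref{feas}. If $f$ is strictly convex, then $x^*$ is the only minimizer of $\cL(\cdot,\lambda^*)$, so the hypothesis of (2) is met.\qed

\medskip
\textbf{Proof of Theorem \ref{thm:2}:} For a solution $x^*$ of \eqref{P} we have $\Gamma_k(x^*,0)\ge f(\bar x^k)-f^*$. By Jensen's inequality, \eqref{sum} and \eqref{bar},
\[
f(\tilde x_s^t)-f^*\le\frac{C(x^*,0)}{\sum_{k=s}^t\tau_k}\le\frac{C(x^*,0)}{\delta\sum_{k=s}^t\alpha_k}.
\]
We may take $M=C(x^*,0)/\delta$.\qed

\section{Counterexamples}\label{sec:4}
We now prove Proposition~\ref{prop}. Let $\rho=0$, $n=p=q=1$, and
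\[
\X=[-3,3],\qquad f_j(x)=x/m,\qquad h_j(x)=(-1,x)/m\qquad(j\in V).
\]
Assumptions~\ref{a3}, \ref{a4} and~\ref{a6} hold, with $\check x=0$ and $f^*=0$. The Lagrange function is $(1+\lambda^E)x-\lambda^I$, and its only saddle point is $x^*=0$, $\lambda^*=(0,-1)$.

Start the inequality multipliers at $0$. They stay there, because $(y_j^k)^I=-v_j^k<0$. Encode the other variables as complex numbers,
\[
w_j^k=x_j^k+\ii\big(1+(\lambda_j^k)^E\big),\qquad\zeta_j^k=z_j^k-\ii(y_j^k)^E .
\]
The saddle point is $w=0$. We have $\zeta_j^0=-\ii w_j^0/m$, and as long as $P_\X$ is inactive, \eqref{alg} reads
\begin{equation}\label{cx}
w_j^{k+1}=\sum_ra_{jr}(k)w_r^k-\alpha_k\zeta_j^k,\qquad
\zeta_j^{k+1}=\sum_rb_{jr}(k)\zeta_r^k-\frac{\ii}{m}(w_j^{k+1}-w_j^k).
\end{equation}

\textbf{Part (1).} Take any $m$, any admissible stepsizes, and any admissible network with doubly stochastic $B(k)$. The product $\kappa=\prod_k(1+\alpha_k^2/m^2)^{1/2}$ is finite. Start all agents at $w^0=1/\kappa$. By induction, they share a common value $w^k$, with
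\[
\zeta_j^k=-\ii w^k/m,\qquad w^{k+1}=(1+\ii\alpha_k/m)w^k,\qquad|w^{k+1}|\le1,
\]
so the projection is never active. The modulus $|w^k|$ increases to $1$. The argument increases by the amounts $\arctan(\alpha_k/m)$, which tend to zero and have infinite sum. The limit points of $\{w^k\}$ are therefore exactly the points of the unit circle.\qed

\begin{rem}
Along this trajectory $\cL(\bar x^k,\lambda^*)=\cL(x^*,\bar\lambda^k)=f^*$ for all $k$. This locates the decisive gap in \cite{GZ}: Step~3 of the proof there infers convergence of the iterates from the behavior of these two values.
\end{rem}

\textbf{Part (2).} We let the network slow the rotation on the right half of the circle. Take $m=2$, $w_1^0=w_2^0=1$, and $\alpha_k=\epsilon/(k+1)$ with a small $\epsilon\in(0,1/4]$. Let
\[
A(k)=1_2\phi^\top,\quad\phi=(\tfrac13,\tfrac23)^\top,\qquad B(k)=v^{k+1}1_2^\top ,
\]
so that $\phi^k=\phi$. The vectors $v^k$, $k\ge1$, are chosen recursively. With $\sigma_k=\sum_{l<k}\tau_l$, put $v^k=(\frac23,\frac13)^\top$ if $\cos\sigma_k>0$, and $v^k=(\frac13,\frac23)^\top$ otherwise. This agrees with \eqref{v}, and all the assumptions hold. For $k\ge1$ we have $\tau_k=\theta(\sigma_k)\alpha_k$, where $\theta(\sigma)=4/9$ if $\cos\sigma>0$ and $\theta(\sigma)=5/9$ otherwise.

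Let $\bar w^k=\sum_j\phi_jw_j^k$. We claim that, for small $\epsilon$ and all $k$,
\begin{equation}\label{circle}
|w_j^k|\le2,\qquad|\bar w^k-e^{\ii\sigma_k}|\le C\epsilon^2 .
\end{equation}
All constants in this part are absolute. Suppose that $|w_j^l|\le2$ for $l\le k$. With $w_j^{-1}=1$, the second recursion in \eqref{cx} gives, for $l\le k$,
\[
\zeta_j^l=-\tfrac{\ii}{2}v_j^l(w_1^{l-1}+w_2^{l-1})-\tfrac{\ii}{2}(w_j^l-w_j^{l-1}).
\]
Thus $|\zeta_j^l|\le4$, the projection is inactive, and $w_j^{l+1}=\bar w^l-\alpha_l\zeta_j^l$. Consecutive stepsizes differ by a factor of at most two, so $w_j^{l-1}$ and $w_j^l$ lie within $O(\alpha_l)$ of $\bar w^l$. Therefore $\zeta_j^l=-\ii v_j^l\bar w^l+O(\alpha_l)$, and
\[
\bar w^{l+1}=(1+\ii\tau_l)\bar w^l+O(\alpha_l^2)=e^{\ii\tau_l}\bar w^l+O(\alpha_l^2).
\]
Adding the errors gives $|\bar w^{k+1}-e^{\ii\sigma_{k+1}}|\le C\epsilon^2$. Hence $|w_j^{k+1}|\le1+C\epsilon^2+8\epsilon\le2$ for small $\epsilon$, which proves \eqref{circle} by induction.

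Now $\alpha_k=(\sigma_{k+1}-\sigma_k)/\theta(\sigma_k)$ for $k\ge1$, where $\sigma_k\to\infty$ and $\sigma_{k+1}-\sigma_k\to0$. Comparing with Riemann sums on each period, we obtain
\[
\lim_{t\to\infty}\frac{\sum_{k\le t}\alpha_k\cos\sigma_k}{\sum_{k\le t}\alpha_k}
=\frac{\int_0^{2\pi}\cos\sigma\,d\sigma/\theta(\sigma)}{\int_0^{2\pi}d\sigma/\theta(\sigma)}
=\frac{2(\frac94-\frac95)}{\pi(\frac94+\frac95)}=\frac2{9\pi}.
\]
Since $f(x)-f^*=x$ and $\bar x^k=\operatorname{Re}\bar w^k$, the lower limit in Proposition~\ref{prop}(2) exceeds $f^*$ by at least $2/(9\pi)-C\epsilon^2$. This is positive for small $\epsilon$.\qed

\section{Conclusion}\label{sec:5}
The push-pull primal-dual algorithm of \cite{GZ} does not converge for all convex problems. It converges to a saddle point exactly when it becomes feasible in the limit, and either strict convexity of the objective or one tracked penalty term ensures this. Its complexity bound holds once the iterates are averaged with the effective stepsizes. Our proofs use Lipschitz gradients, and we have not determined whether continuous gradients would suffice.

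\appendix
\section{Proofs of Lemmas \ref{lem:w} and \ref{lem:mix}}\label{A1}
\textbf{Lemma \ref{lem:w}.} Follow the support of one column of either product as factors are added on the left. The support never shrinks, because the diagonals are positive. Unless it is all of $V$, it grows within $B_0$ steps by Assumption~\ref{a1}. After $N$ steps all entries are positive, and hence at least $\eta^N$. This gives $v_i^k\ge\delta$ for $k\ge N$, while $v_i^k\ge\eta^k/m\ge\delta/m$ for $k<N$.

By a diagonal argument, there is a sequence of times $t\to\infty$ along which the stochastic vector $\frac1m1_m^\top A(t)\cdots A(k)$ converges for every $k$. Call the limit $(\phi^k)^\top$. Then $(\phi^k)^\top=(\phi^{k+1})^\top A(k)$, and applying this identity $N$ times gives $\phi_i^k\ge\delta$.\qed

\medskip\noindent
\textbf{Lemma \ref{lem:mix}.} In case (1), let $r_i^k$ be the sequence in the hypothesis, and put $c_k=\max_{i,j}\|u_i^k-u_j^k\|$. In case (2), the vectors $\tilde u_i^k=u_i^k-v_i^k\sum_jg_j^k$ sum to zero over $i$ and satisfy
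\[
\tilde u_i^k=\sum_jb_{ij}(k-1)\tilde u_j^{k-1}+r_i^k,\qquad
r_i^k=g_i^k-g_i^{k-1}-v_i^k\sum_j(g_j^k-g_j^{k-1}).
\]
Here put $c_k=\sum_i\|\tilde u_i^k\|$. In both cases $r_i^k\in R\ell^\nu$.

A nonnegative matrix whose row sums (case 1) or column sums (case 2) all equal $\vartheta$ multiplies the seminorm defining $c_k$ by at most $\vartheta$. By Lemma~\ref{lem:w}, a product of $N$ consecutive weight matrices is $\delta1_m1_m^\top$ plus such a matrix with $\vartheta=1-m\delta$. The term $\delta1_m1_m^\top$ cancels in differences and annihilates zero-sum families. Hence
\[
c_{k+N}\le(1-\delta)c_k+2\sum_{l=k+1}^{k+N}\sum_i\|r_i^l\| .
\]
Divide by $R_{k+N}$, and use that $R_k$ is nondecreasing. By the triangle inequality, the $\ell^\nu$ norm $S_t$ of $(c_k/R_k)_{k\le t}$ satisfies $S_t\le(1-\delta)S_t+C$, with $C$ independent of $t$. Thus $S_t\le C/\delta$ for all $t$.\qed

\section{Proof of Lemma \ref{lem:err}}\label{A2}
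\textbf{Part (a): Size.} The functions $h_i$ are bounded on $\X$. Lemma~\ref{lem:mix}(2), applied with the constant scale $1$ and $\nu=\infty$, shows that $y_i^k$ is bounded. Since $v_i^k\ge\delta/m$, the sequences $\mu_i^k-\lambda_i^k$ and $(\mu_i^k)^I$ are bounded too. The map
\[
F_i(x,\mu)=\big(\nabla f_i(x)+\nabla h_i(x)\mu,\,-h_i(x)\big)
\]
is Lipschitz on every set $\X\times\{\mu:\|\mu^I\|\le C\}$, by Assumption~\ref{a6} and because $\nabla h_i^E$ is constant. Therefore $g_i^k:=F_i(x_i^k,\mu_i^k)\in R\ell^\infty$. The vectors $\xi_i^k$ satisfy the recursion of Lemma~\ref{lem:mix}(2) with these $g_i^k$, so $\xi_i^k\in R\ell^\infty$.

\medskip\noindent
\textbf{Part (b): Consensus.} We now have $\alpha_k\xi_i^k\in R\ell^2$. By \eqref{step} and Lemma~\ref{lem:mix}(1), $\omega_i^k-\omega_j^k\in R\ell^2$. Both $\bar\omega^k$ and $\hat\omega_i^k$ are convex combinations of the $\omega_j^k$, so $\omega_i^k-\bar\omega^k$ and $\hat\omega_i^k-\bar\omega^k$ lie in $R\ell^2$. By \eqref{step}, so does $\bar\omega^k-\bar\omega^{k-1}$.

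\medskip\noindent
\textbf{Part (c): Tracking.} Suppose that the inputs in Lemma~\ref{lem:mix}(2) equal $H_i(\bar\omega^k)$ up to errors in $R\ell^2$, where each $H_i$ is Lipschitz on a set containing all $\bar\omega^k$. By Part (b), their increments lie in $R\ell^2$. The outputs therefore equal $v_i^k\sum_jH_j(\bar\omega^k)$ up to errors in $R\ell^2$.

We use this twice. For the inputs $h_i(x_i^k)$ and $H_i(x,\lambda)=h_i(x)$, it gives $y_i^k/v_i^k-h(\bar x^k)\in R\ell^2$. By \eqref{d}, it then applies to the inputs $g_i^k$ with
\[
H_i(x,\lambda)=F_i\big(x,\lambda+\rho P_{\K^\circ}(h(x))\big).
\]
Since $\sum_iH_i=F$, we conclude that $\xi_i^k-v_i^kF(\bar\omega^k)\in R\ell^2$.\qed

\end{document}
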